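# The Trade-off Between Memory and Sample Size in Sequential Sampling of Tweets

Claude

*Autonomous unpublished manuscript*

## Abstract

A service that publishes a live sample of Tweets must accept or drop each Tweet as it passes. Independent random sampling does this with no memory. If Tweets have at most $L$ nouns, then $O(\ln(L/\theta h)/(\theta\lambda^2))$ random Tweets restore the sentiment distribution of every $\theta$-frequent noun to within $\lambda$, except with probability $h$. We ask how much smaller the sample can be when the sampler keeps $m$ bits of state. For streams fixed in advance, with read-only randomness not counted as memory, we show that the optimal sample size is

$$\Theta\left(\frac{\ln(L/\theta h)}{\theta\lambda^2}\,\min\Big\{1,\frac{L\ln(2L)}{\theta m}\Big\}\right)$$

with absolute constants. The formula is proved for long streams, $\theta\le 1/4$, small $h$ and $\lambda\sqrt L$, $\ln(L/\theta\lambda h)\le L$, and $m$ up to a limit that equals $\sqrt L/(\theta\lambda)$ apart from logarithmic factors. In this range, random sampling is optimal until the memory reaches about $L\ln L/\theta$ bits. After that, the sample size is inversely proportional to the memory. The same method gives a memory lower bound for online vector balancing. On long sequences of $L$-sparse vectors in dimension $n$, an algorithm needs $\Omega(n\ln(2L))$ bits to improve on random signs by more than a constant factor.

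## 1 Introduction

Much research on Twitter rests on a small public sample of the full stream. [Palguna *et al.*, 2015] asked how large such a sample has to be. They showed that uniform sampling with replacement restores the sentiments of all frequent nouns at a size that does not depend on the number of Tweets. They also pointed out that a real service most likely samples *sequentially*, deciding on one Tweet at a time, and they left the analysis of that case open.

Independent sequential sampling obeys the same bound, by a routine argument. The harder question is whether a sequential sampler can do better. It need not make independent decisions: if it has published too many positive Tweets about some noun, it can lean against the next one. But it can correct only the errors that it remembers. It also does not know in advance which nouns will turn out to be frequent, and the vocabulary is unbounded. The question is therefore how much memory a given improvement requires.

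We obtain three results. In each, the stream is fixed in advance and the sampler has free read-only randomness. Write $H=\ln(L/\theta h)$ and $\Lambda=\ln(L/\theta\lambda h)$.

a) **A sampler.** If $\Lambda\le L/\theta$, then $m$ bits suffice for a sample of size $O\big(LH\ln(2L\Lambda)/(m\theta^2\lambda^2)+\sqrt{L\Lambda H}/(\theta\lambda)\big)$. Neither the length of the stream nor the size of the vocabulary appears.

b) **A lower bound for all sequential samplers.** For long streams, small $h$ and $\lambda\sqrt L$, and $m$ at most a small multiple of $\sqrt L\ln(2L)/(\theta\lambda)$, no sampler beats the formula in the abstract. This remains true if an arbitrary estimator is applied to the published texts. The two bounds match up to a constant when $\Lambda\le L$ and $m$ is below this limit by a factor $\sqrt{\Lambda/H}$.

c) **A memory threshold for vector balancing.** With fewer than $cn\ln(2L)$ bits, online signing of $L$-sparse vectors in dimension $n$ is no better than random signing, up to a constant, on sequences of length $\Omega(n\ln 2n)$.

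In particular, under the conditions in b), the bound of Palguna *et al.* is optimal in all four of its parameters among sequential samplers with at most $L\ln(2L)/\theta$ bits.

The factor $\ln(2L)$ has a simple source. A decision gives the sampler about one bit of control, but it changes $L$ counts. An error in one count must therefore be remembered for about $L$ further occurrences of that noun before it can be removed. Following a sum of $L$ coin flips, even approximately, takes about $\ln L$ bits.

Section 2 reviews earlier work and Section 3 defines the model. Sections 4 and 5 state the upper and lower bounds, and Section 6 treats vector balancing. The longer proofs are collected in the Appendix.

## 2 Related Work

The quality of Twitter's public sample has been studied empirically, for example in [Morstatter *et al.*, 2013]. Sufficient sizes for uniform samples are given for frequent itemsets in [Chakaravarthy *et al.*, 2009] and [Riondato and Upfal, 2012], and for sentiments in [Palguna *et al.*, 2015].

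Discrepancy methods produce smaller samples by splitting the data into two balanced halves and repeating. [Brönnimann *et al.*, 2003] do this for transactions, with counters for the individual items. [Dwivedi and Mackey, 2024] do it for kernel means, and [Smirnov and Vershynin, 2026] give a recent selection method for sparse set families. The halving can be done online by the self-balancing walk of [Alweiss *et al.*, 2021]. Sharper online bounds appear in [Kulkarni *et al.*, 2024] and, for sparse vectors, in [Altschuler and Tikhomirov, 2026]. Deterministic balancing of graph edges is treated in [Bansal *et al.*, 2026]. The online algorithms in these papers are free to store the whole error vector. We know of no earlier lower bound on discrepancy or sample size in terms of the memory of an online signer.

Our sampler combines several known ideas. It runs the self-balancing walk on a CountSketch [Charikar *et al.*, 2002] of each Tweet. Bounding the error of a balanced design by a ridge regression loss is an idea from [Harshaw *et al.*, 2024], brought to the online setting by [Arbour *et al.*, 2022]. Lemma 1 is a bound of this type, and its handling of overflow follows Dwivedi and Mackey. Giving geometrically less memory to the earlier halving stages comes from [Karnin *et al.*, 2016].

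The closest work to our lower bound is [Braverman *et al.*, 2020]. They show that computing the majority of a stream of fair coins takes logarithmic memory, and they extend this to many simultaneous streams. The accounting of lost variance in Lemma 3 is in the spirit of their argument. Two further issues arise here. A sampler has an output, which reveals part of the input and can carry many more bits than the memory holds. We also need a Gaussian lower bound on the tail of the error over many nouns.

## 3 Problem Formulation

A stream consists of $N$ Tweets. Each has between $0$ and $L$ distinct nouns and one of three sentiments, all visible to the sampler. For a noun $w$, a sentiment $s$ and a sample $S$, let

$$K_w=\#\{\text{Tweets containing }w\},\qquad K_{w,s}=\#\{\text{those with sentiment }s\},\qquad f_{w,s}=K_{w,s}/K_w .$$

The same quantities computed in $S$ are written $K^S_w$, $K^S_{w,s}$ and $f^S_{w,s}$. A noun is $\theta$-frequent if $K_w\ge\theta N$. There are at most $L/\theta$ such nouns.

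A *sequential sampler with $m$ bits* is in one of at most $2^m$ states between consecutive Tweets. On reading a Tweet, it either publishes it or drops it for good, and then it changes state. Both choices may be arbitrary functions of the state, the Tweet, its position in the stream and a random string $\omega$. The sampler knows $N$ and all other parameters. It cannot reread what it has published.

A run *fails* if $|S|>K$, if some $\theta$-frequent noun is missing from $S$, or if $|f^S_{w,s}-f_{w,s}|>\lambda$ for some $\theta$-frequent $w$ and some $s$. Let $K^*(m)$ be the least $K$ for which some $m$-bit sampler fails with probability at most $h$ on every stream.

Two features of the model should be noted. First, the stream is chosen before $\omega$ is drawn. Second, $\omega$ is not counted as memory, so fully random hash functions are available. The upper bound uses both features, and the lower bound holds in spite of them.

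Throughout, $\theta,\lambda,h\in(0,1/4]$, and

$$H=\ln\frac{L}{\theta h},\qquad \Lambda=\ln\frac{L}{\theta\lambda h},\qquad F(m)=\frac{H}{\theta\lambda^2}\min\Big\{1,\frac{L\ln(2L)}{\theta m}\Big\},$$

where the minimum is $1$ if $m=0$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Vector norms are Euclidean.

## 4 Sampling with a Sketch

The basic step splits a stream into two halves with nearly equal counts. Fix vectors $v_1,\dots,v_T\in\mathbb R^n$ with $\|v_t\|^2\le\gamma$. The *walk* starts from $z_0=0$. At time $t$ it computes $\mu_t=-\langle z_{t-1},v_t\rangle/\gamma$, draws $\chi_t\in\{-1,1\}$ with mean $\mu_t$, and sets $z_t=z_{t-1}+\chi_tv_t$. For the purpose of analysis, we set $\chi_t=\mu_t$ when $|\mu_t|>1$.

**Lemma 1.** *Fix $y\in\mathbb R^T$ and $\beta\in\mathbb R^n$, and let $Q=\sum_t(y_t-\langle\beta,v_t\rangle)^2+\gamma\|\beta\|^2$. For every $u>0$,*
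$$\mathbb P\Big\{\Big|\sum_t y_t\chi_t\Big|>\sqrt{8uQ}\Big\}\le 2e^{-u}.$$

*Proof.* The martingale differences $\xi_t=\chi_t-\mu_t$ satisfy $\xi_t=\chi_t+\gamma^{-1}\sum_{i<t}\langle v_i,v_t\rangle\chi_i$. This is a fixed invertible linear relation between $\chi$ and $\xi$. For any real vectors related in this way, with $z=\sum_t\chi_tv_t$,
$$\langle\chi,\xi\rangle=\|\chi\|^2+\frac{\|z\|^2-\sum_t\chi_t^2\|v_t\|^2}{2\gamma}\ge\frac12\Big(\|\chi\|^2+\frac{\|z\|^2}{\gamma}\Big).$$
Hence $(\|\chi\|^2+\|z\|^2/\gamma)^{1/2}\le2\|\xi\|$. By Cauchy–Schwarz,
$$\langle y,\chi\rangle=\sum_t(y_t-\langle\beta,v_t\rangle)\chi_t+\langle\beta,z\rangle\le2\sqrt Q\,\|\xi\|.$$
So $\langle y,\chi\rangle=\langle g,\xi\rangle$ for a deterministic $g$ with $\|g\|^2\le4Q$. Given the past, $\xi_t$ lies in an interval of length $2$. The Azuma–Hoeffding inequality gives the claim. □

Call a pair (noun, sentiment) a *feature*, so that a Tweet is a set $x$ of at most $L$ features. The sketch has $k$ tables of $n/k$ cells each. In table $i$, feature $a$ has a uniform cell $\pi_i(a)$ and a uniform sign $\sigma_i(a)$, all independent. The sketch $v(x)\in\mathbb Z^n$ is
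$$v(x)_{i,l}=\sum_{a\in x:\ \pi_i(a)=l}\sigma_i(a).$$

**Lemma 2.** *(i) For each Tweet $x$, $\mathbb P\{\|v(x)\|^2>4kL\}\le e^{-k/2}$.*

*(ii) Fix Tweets $x_1,\dots,x_T$ and a feature $a$. With probability at least $1-2e^{-k/32}$, there is a $\beta\in\mathbb R^n$ with*
$$\|\beta\|^2\le\frac4k,\qquad\sum_t\big(\mathbf 1[a\in x_t]-\langle\beta,v(x_t)\rangle\big)^2\le\frac{256\,TL}{n}.$$

*Proof.* See Appendix 8.1. □

A *halver* runs the walk on the sketches, with $\gamma=32k^2L$, and passes on the Tweets that receive $\chi_t=1$. It aborts if $\|v(x_t)\|^2>4kL$, if $|\mu_t|>1$, or if a coordinate of $z_t$ leaves $[-\gamma,\gamma]$. Its state is the integer vector $z_t$, which takes $O(n\ln\gamma)$ bits. The vector $\beta$ appears only in the analysis. The halver never needs to learn which nouns are frequent.

Our sampler first thins the stream by independent random sampling. It then passes the result through a chain of halvers.

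**Theorem 1.** *(i) For all $N$ and all $m\ge0$, $K^*(m)\le CH/(\theta\lambda^2)$.*

*(ii) If $\Lambda\le L/\theta$, then for all $N$ and all $m\ge1$,*
$$K^*(m)\le C\left(\frac{LH\ln(2L\Lambda)}{m\,\theta^2\lambda^2}+\frac{\sqrt{L\Lambda H}}{\theta\lambda}\right).$$

*Proof.* See Appendix 8.2. □

## 5 Limits of Sampling with Bounded Memory

The hard stream uses $n$ nouns, where $L$ divides $n$. They are split into $n/L$ groups of size $L$. Let $X_{j,w}\in\{-1,1\}$ be independent fair coins.

- A *burst* is a run of $g$ identical positive Tweets.
- *Round $j$* has one burst for each group. Its Tweet contains the nouns $w$ of that group with $X_{j,w}=1$.
- A *block* has $L$ rounds, and hence $n$ bursts.

The stream has $B$ blocks and $T=Bn$ bursts. Let $Y_b\in\mathbb Z^n$ be the sum of the coin vectors $X_j$ over block $b$. Let $\nu_w$ be the number of rounds in which $w$ occurs.

Let $\kappa_t$ be the number of Tweets published from burst $t$. If $\kappa_t\ge1$, the $L$ coins of that burst are *exposed*. Otherwise they are *hidden*. The *output* consists of the numbers $\kappa_t$ and the exposed coins. The *view* $\mathcal V$ consists of $\omega$, the output, and the sampler's state at the end of every block.

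In the next two lemmas we even let the sampler's choices depend on its earlier output. We set $\epsilon=10^{-4}$ and assume

$$m\le\frac{n\ln(2L)}{300},\qquad\mathbb E\sum_t\kappa_t\le\frac{\epsilon T}{2}.\tag{1}$$

The first lemma says that the view misses a constant fraction of the variance of the block sums.

**Lemma 3.** *Under (1), $\sum_b\mathbb E\|Y_b-\mathbb E[Y_b\mid\mathcal V]\|^2\ge\epsilon BLn/2$.*

*Proof.* See Appendix 8.3. □

Variance alone does not force a failure, since it could come from rare events. It could also be shared by all nouns, which would lose the logarithm of their number. The next lemma rules out both possibilities. Given $\mathcal V$, draw a second, conditionally independent copy $X'$ of the coins, with counts $\nu'_w$. The two streams have the same view.

**Lemma 4.** *Assume (1). Let $\mathcal R$ be a uniform set of $R\ge1$ nouns, independent of everything else. Let $r\ge1$ be an integer, and suppose $B\ge C(\ln(2R)+r)$. Then*
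$$\mathbb P\Big\{\max_{w\in\mathcal R}|\nu_w-\nu'_w|\ge c\sqrt{BL(\ln(2R)+r)}\Big\}\ge ce^{-3r}.$$

*Proof.* See Appendix 8.4. □

To obtain the lower bound, we append Tweets that make the nouns of $\mathcal R$ frequent. By the time the sampler sees them, the counts it would need have been lost.

**Theorem 2.** *There is an absolute constant $c>0$ such that, if*
$$h\le c,\qquad\lambda\le\frac{c}{\sqrt L},\qquad m\le\frac{c\sqrt L\ln(2L)}{\theta\lambda},\qquad N\ge\frac{2H}{\theta\lambda^2},$$
*then $K^*(m)\ge cF(m)$. The bound still holds if $f^S_{w,s}$ is replaced by any estimate computed from $\omega$, the final state and the sequence of published Tweets (without their positions in the stream).*

*Proof.* See Appendix 8.5. □

**Corollary 1.** *Assume the conditions of Theorem 2. If also $\Lambda\le L$ and $m\le\sqrt{LH/\Lambda}\,\ln(2L)/(\theta\lambda)$, then $K^*(m)=\Theta(F(m))$.*

*Proof.* If $m\le L\ln(2L)/\theta$, use Theorem 1(i). Otherwise use Theorem 1(ii). Its first term is $O(F(m))$ because $\ln(2L\Lambda)\le2\ln(2L)$. Its second term is $O(F(m))$ by the bound on $m$. □

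If we assume only $\Lambda\le L/\theta$ in place of $\Lambda\le L$, the two bounds differ by a factor $O(\ln(2L\Lambda)/\ln(2L))$. This factor is doubly logarithmic in $1/(\theta\lambda h)$.

## 6 Memory for Online Vector Balancing

In online vector balancing, an algorithm reads $x_1,\dots,x_T$ and gives each vector a sign $\chi_t$ on arrival. Its discrepancy is $\|\sum_t\chi_tx_t\|_\infty$. Let $\mathcal X(n,L,T)$ be the set of sequences of $T$ vectors in $\{0,1\}^n$ with at most $L$ ones per vector and at most $TL/n$ ones per coordinate. On these sequences, random signs have expected discrepancy $O(\sqrt{(TL/n)\ln(2n)})$.

**Theorem 3.** *Let $L$ divide $n$, let $n$ divide $T$, and let $T\ge Cn\ln(2n)$. For every randomized online algorithm with at most $n\ln(2L)/4500$ bits, there is a sequence in $\mathcal X(n,L,T)$ on which its discrepancy is at least $c\sqrt{(TL/n)\ln(2n)}$ with probability at least $c$.*

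*Proof.* Suppose that on every such sequence the discrepancy exceeds $\Delta$ with probability at most $\delta$. Pass the hard stream, with $g=1$, through $15$ independent copies of the algorithm. Each copy keeps the surviving vectors of one fixed sign, namely the sign that is rarer among them in expectation. It replaces the other vectors by zero. Publishing the final survivors gives a sampler that satisfies (1).

The input to each copy lies in $\mathcal X(n,L,T)$ and is independent of that copy's randomness. So, except with probability $15\delta$, we have $|\nu_w-2^{15}K_w^S|\le2^{15}\Delta$ for all $w$. Two streams with the same view have the same $K^S_w$. Hence $\max_w|\nu_w-\nu_w'|\le2^{16}\Delta$, except with probability $30\delta$. Now apply Lemma 4 with $R=n$ and $r=1$. □

For comparison, the walk of [Alweiss *et al.*, 2021] has discrepancy $O(\sqrt L\ln(nT))$ with high probability, and it stores $n$ integers of that size. Suppose that $L\ge\ln(nT)$ and that $T/n$ is much larger than $\ln^2(nT)$. Then $\Theta(n\ln L)$ bits are both necessary and sufficient to beat random signs by more than a constant factor. For dense vectors the threshold is $\Theta(n\ln n)$ bits.

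## 7 Conclusion

In the range of Corollary 1, we have determined up to a constant the sample size that a sequential sampler needs for sentiment restoration. A provider that keeps fewer than about $L\ln L/\theta$ bits loses only a constant factor by sampling at random. Beyond that point, the optimal sample size falls in proportion to the memory.

Our results concern worst-case streams. We have not optimized the constants or run experiments. We have also not determined $K^*(m)$ for larger $m$, or decided whether the doubly logarithmic gap for very short Tweets is real. It would be useful to know whether short seeds can replace the fully random hash functions at no loss.

## 8 Appendix: Proofs

### 8.1 Proof of Lemma 2

Let $\sigma$ be a vector of independent fair signs, and let $A$ be a matrix with operator norm at most $1$. Let $G$ be a standard Gaussian vector, and let $\alpha_i$ be the eigenvalues of $AA^\top$. Then

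$$\mathbb Ee^{\|A\sigma\|^2/4}=\mathbb Ee^{\langle G,A\sigma\rangle/\sqrt2}\le\mathbb Ee^{\|A^\top G\|^2/4}=\prod_i(1-\alpha_i/2)^{-1/2}\le e^{\|A\|_F^2/2}.\tag{2}$$

For (i), condition on the cells. Then $v(x)/\sqrt L=A\sigma$, where $A$ has operator norm at most $1$ and $\|A\|_F^2\le k$. Apply (2) and Markov's inequality.

For (ii), put $\tau_i=\sigma_i(a)$ and write
$$v(x_t)_{i,\pi_i(a)}=\tau_i\mathbf 1[a\in x_t]+\rho_{i,t}.$$
The vectors $\rho_i\in\mathbb R^T$ are independent of each other and of $\tau$. They satisfy $\mathbb E\|\rho_i\|^2\le\mu$, where $\mu=TLk/n$. Retain the tables with $\|\rho_i\|^2\le4\mu$. Each is retained with probability at least $3/4$. By Hoeffding's inequality, their number $k'$ is at least $k/2$, except with probability $e^{-k/8}$.

The Gram matrix of the retained $\rho_i$ has trace at most $4\mu k'$. So at most $k'/16$ of its eigenvalues exceed $64\mu$. Let $P$ project onto the span of the other eigenvectors, and restrict $\tau$ to the retained tables. By (2),
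$$\mathbb P\{\|(I-P)\tau\|^2>k'/2\}\le e^{k'/32-k'/8}\le e^{-k/32}.$$
Outside this event, $\|P\tau\|^2\ge k/4$.

For each retained table $i$, put $\beta_i=(P\tau)_i/\|P\tau\|^2$ in cell $(i,\pi_i(a))$. Put zero in all other cells. Then $\|\beta\|^2\le4/k$ and $\sum_i\beta_i\tau_i=1$. The sum of squared residuals is therefore
$$\Big\|\sum_i\beta_i\rho_i\Big\|^2\le64\mu\|\beta\|^2\le\frac{256\,TL}{n}.\qquad\square$$

### 8.2 Proof of Theorem 1

If $N\le K$, publish everything. Otherwise it suffices to ensure $|S|\le K$ and, for some $p>0$,

$$|K^S_{w,s}-pK_{w,s}|\le\lambda pK_w/8\quad\text{for all }\theta\text{-frequent }w\text{ and all }s.\tag{3}$$

Indeed, (3) gives $|K_w^S-pK_w|\le3\lambda pK_w/8$. It follows that $|f^S_{w,s}-f_{w,s}|\le(\lambda/2)/(1-3\lambda/8)\le\lambda$. Call the features in (3) *relevant*. There are at most $3L/\theta$ of them.

For (i), keep each Tweet independently with probability $p=K/(2N)$. Bernstein's inequality and a union bound give the result.

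**One halver.** Suppose a halver with $n'$ cells receives a fixed stream of $T$ Tweets. Condition on hash functions for which all the sketches have squared norm at most $4kL$. Apply Lemma 1 to prefixes, with $u=k$ and $y_i=\langle\beta,v(x_i)\rangle$. Taking $\beta=v(x_t)$ gives $\mathbb P\{|\mu_t|>1\}\le2e^{-k}$. Taking $\beta$ to be a coordinate vector gives the same bound for a given counter leaving $[-\gamma,\gamma]$ at a given time. Taking $y\equiv1$ and $\beta=0$ gives

$$\Big|\sum_t\chi_t\Big|\le\sqrt{8kT},\tag{4}$$

except with probability $2e^{-k}$.

Call it a *malfunction* if the halver aborts, if (4) fails, or if the conclusion of Lemma 2(ii) fails for a relevant feature. A malfunction has probability $O(n'T+L/\theta)e^{-k/32}$. For a relevant feature $a$, Lemma 1 with the $\beta$ of Lemma 2(ii) gives

$$\mathbb P\Big\{\text{no malfunction and }\Big|\sum_{t:\,a\in x_t}\chi_t\Big|>46\sqrt{u(TL/n'+kL)}\Big\}\le2e^{-u}.\tag{5}$$

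**The chain.** Let $k=\lceil C_1\Lambda\rceil$, and set
$$n=\min\Big\{\Big\lfloor\frac{c_1m}{\ln(2L\Lambda)}\Big\rfloor,\Big\lfloor\frac{L}{\theta\lambda^2}\Big\rfloor\Big\}.$$
If $n<L/\theta$, then (ii) follows from (i). So assume $n\ge L/\theta$, and set
$$K=\Big\lceil C_2\Big(\frac{LH}{n\theta^2\lambda^2}+\frac{\sqrt{kLH}}{\theta\lambda}+k\Big)\Big\rceil.$$
The constants are chosen in the order $C_2,C_1,c_1$. Since $H\le\Lambda\le L/\theta$, this $K$ obeys the bound in (ii).

Choose an integer $q\ge0$ so that $p=2^{-q}$ and $K_0=pN$ satisfy $K/4<K_0\le K/2$. Let $D=\min\{q,\lfloor\log_2(\theta n/L)\rfloor\}$. Keep each Tweet independently with probability $2^Dp$. Pass the survivors through independent halvers numbered $D,D-1,\dots,1$, and publish what remains.

Halver $j$ has $n_j=k\lceil2^{-j/2}n/k\rceil$ cells. We have $2^{-j/2}n\ge L/\theta\ge\Lambda$, so $n_j=O(2^{-j/2}n)$. The total memory is $O(n\ln(2L\Lambda))$, which is at most $m$ for small $c_1$. The input to each halver is independent of its own randomness, so the bounds above apply conditionally on that input.

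**Sizes.** Let $T_j$ be the length of the input to halver $j$, and let $T_0=|S|$. Except with probability $e^{-K_0/12}\le e^{-k}$, we have $2^{-D}T_D\le3K_0/2$. If $T_j\le2^{j+1}K_0$ and halver $j$ does not malfunction, then (4) gives
$$2^{-(j-1)}T_{j-1}\le2^{-j}T_j+4\cdot2^{-j/2}\sqrt{kK_0}.$$
These increments sum to at most $10\sqrt{kK_0}\le K_0/2$. By induction, $T_j\le2^{j+1}K_0$ up to the first malfunction. If there is none, $|S|\le K$.

The numbers $D$, $n_j$, $2^{j+1}K_0$ and $L/\theta$ are all at most $ke^{O(\Lambda)}$. For large $C_1$, the probability of an oversized first stage or of any malfunction is therefore at most $h/2$.

**Errors.** Fix a relevant feature $(w,s)$. Let $A$ be its count after the independent sampling, and let $e_j$ be the sum of the signs that halver $j$ gives to Tweets containing it. Then
$$K^S_{w,s}=2^{-D}A+\sum_{j=1}^D2^{-j}e_j.$$
Use (5) with $u=H+j+4$. Outside events of total probability at most $h/4$, every relevant feature satisfies
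$$\sum_j2^{-j}|e_j|\le C\sum_j2^{-j}\sqrt{(H+j)\Big(\frac{2^{3j/2}K_0L}{n}+kL\Big)}\le C\sqrt{H\Big(\frac{K_0L}{n}+kL\Big)}.$$
For large $C_2$, this is at most $\lambda\theta K_0/16\le\lambda pK_w/16$.

If $D=q$, then $2^{-D}A=pK_{w,s}$ exactly. Otherwise $2^D\ge\theta n/(2L)$, and so $2^DpK_w\ge C_2H/(8\lambda^2)$. Bernstein's inequality then gives $|2^{-D}A-pK_{w,s}|\le\lambda pK_w/16$ for all relevant features, except with probability $h/4$. This proves (3). □

### 8.3 Proof of Lemma 3

We first record an estimate for coin sums. If $W$ is a sum of $l\le d$ fair signs, then for every real $z$,

$$\mathbb Ee^{-(W-z)^2/d}\le e^{-l/(12d)}.\tag{6}$$

To see this, let $W'$ be an independent copy and put $V=W-W'$. Then $\mathbb EV^2=2l$ and $\mathbb EV^4\le12l^2$. Also $(W-z)^2+(W'-z)^2\ge V^2/2\ge V^2/6$. So the square of the left side of (6) is at most
$$\mathbb Ee^{-V^2/(6d)}\le1-\frac{l}{3d}+\frac{l^2}{6d^2}\le1-\frac{l}{6d}.$$

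By (1), at least $B/2$ blocks publish at most $\epsilon n$ Tweets in expectation. Fix one of them. We show that its term in the lemma is at least $\epsilon Ln$.

**Lost variance accumulates.** Number the rounds of the block $1,\dots,L$. Let $\mathcal P$ be the part of the view that precedes the block, including $\omega$. Let $M_j$ be the state after round $j$. Let $\mathcal G_j$ be generated by $\mathcal P$, $M_j$ and the output of rounds $1,\dots,j$. Put
$$W_j=X_1+\dots+X_j,\qquad U_j=\mathbb E[W_j\mid\mathcal G_j],\qquad a_j=\mathbb E\|W_j-U_j\|^2.$$
The view after the block is a function of $\mathcal G_L$ and fresh coins. Hence the term we must bound is $a_L$.

Let $i<j$. Both $W_j-W_i$ and $U_j-U_i$ are functions of $\mathcal G_i$ and the coins after round $i$. Given these, $W_i-U_i$ has mean zero. Therefore

$$a_j-a_i=\mathbb E\|(W_j-W_i)-(U_j-U_i)\|^2.\tag{7}$$

**A round that is accurate at every scale.** Suppose that $a_L<\epsilon Ln$. Let $a_j'$ be the expected number of exposed coins in rounds $1,\dots,j$, so that $a_L'\le\epsilon Ln$. Choose $j\in\{0,\dots,L\}$ to minimize $a_j+a_j'-4\epsilon nj$. The minimum is at most $-2\epsilon Ln$, so $j\ge L/2$. Both sequences are nondecreasing, and hence

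$$a_j-a_i\le4\epsilon n(j-i),\qquad a'_j-a'_i\le4\epsilon n(j-i)\qquad\text{for all }i\le j.\tag{8}$$

For each $d\in\{1,100,100^2,\dots\}$ with $d\le j$, let $i=j-d$ and $i'=j-\lfloor d/100\rfloor$. Call rounds $i+1,\dots,i'$ the *segment of scale $d$*. The segments are disjoint. Their number is
$$1+\lfloor\log_{100}j\rfloor\ge\tfrac12\log_{100}(2L).$$

**Each scale costs $n/20$ units of information.** Fix $d$. We have $\mathbb E\|W_j-W_{i'}\|^2\le nd/100$. With (7) and (8), this gives

$$\mathbb E\|(W_{i'}-W_i)-(U_j-U_i)\|^2\le(8\epsilon+0.02)nd.\tag{9}$$

Condition on $\mathcal G_j$ and on $X_1,\dots,X_i$. This determines $U_i$, $U_j$, the exposed coins and the positions of the hidden coins up to round $j$. The vector in (9) then has the form $W^\circ-z$. Here $z$ is fixed, and $W^\circ_w$ is the sum of the $l_w\le d$ hidden coins of noun $w$ in the segment.

Let $I_d$ be the relative entropy of the conditional law of these hidden coins with respect to the uniform law. For any function $\phi$, relative entropy is at least $\mathbb E\phi-\ln\mathbb E_{\rm unif}\,e^{\phi}$. Taking $\phi=-\|W^\circ-z\|^2/d$ and using (6) gives
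$$I_d\ge\frac{\sum_wl_w}{12d}-\frac{\mathbb E[\|W^\circ-z\|^2\mid\mathcal G_j,X_1,\dots,X_i]}{d}.$$
By (8), $\mathbb E\sum_wl_w\ge(0.99-4\epsilon)nd$. Together with (9), this yields $\mathbb EI_d\ge n/20$.

**The total information is too small.** Let $\kappa$ list the numbers $\kappa_t$ for rounds $1,\dots,j$. Given $\mathcal P$, the coins of these rounds are uniform. Given $(\mathcal P,M_j,\kappa)$, their expected relative entropy from uniform is therefore at most the Shannon entropy of $(M_j,\kappa)$.

Expand this relative entropy by the chain rule. Take the exposed coins first, and then the hidden coins in order of time. All terms are nonnegative, and the segment of scale $d$ contributes exactly $\mathbb EI_d$.

A nonnegative integer variable with mean $x$ has entropy at most $(1+x)\ln(1+x)-x\ln x$, which is concave and increasing in $x$. The block has $n$ bursts, and the means of their $\kappa_t$ average at most $\epsilon$. So $\kappa$ has entropy at most $n/900$. We conclude that
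$$\frac{n\ln(2L)}{185}\le\sum_d\mathbb EI_d\le m\ln2+\frac{n}{900}.$$
By (1), the right side is less than $n\ln(2L)/250$. This is a contradiction. □

### 8.4 Proof of Lemma 4

We use the following published facts, in which the $\eta_b$ are independent fair signs.

- *Sudakov minoration for signs* [Talagrand, 2021]. If $J\ge2$ vectors $t$ have pairwise distances at least $\rho$ and entries bounded by $a$ in absolute value, then $\mathbb E\max_t\sum_b\eta_bt_b\ge c\min\{\rho\sqrt{\ln J},\rho^2/a\}$.
- *Contraction and Kahane's inequality* [Ledoux and Talagrand, 1991, Chapter 4]. Let $\Xi=\max_t|\sum_b\eta_bt_b|$ over a finite set of vectors. Clipping all entries to $[-a,a]$ increases $\mathbb E\Xi$ by at most a factor $2$. Also $\mathbb E\Xi^2\le C(\mathbb E\Xi)^2$.
- *Norms of random matrices* [Vershynin, 2018, Theorem 4.4.5]. A $B\times q$ matrix with independent, centered, 1-subgaussian entries has operator norm at most $C(\sqrt B+\sqrt q+u)$, except with probability $2e^{-u^2}$.

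**Symmetry.** Fix $\omega$. A given value of the view prescribes, for each block, its initial state, the earlier output, its own output and its final state. This is a separate condition on the coins of each block. The blocks are therefore independent given $\mathcal V$, and exchanging any of them between $X$ and $X'$ preserves the joint law.

Let $Z$ be the $B\times n$ matrix with entries $Z_{b,w}=(Y_{b,w}-Y'_{b,w})/\sqrt L$, and let $Z_w$ denote its columns. Since $\nu_w-\nu_w'=\frac{\sqrt L}{2}\sum_bZ_{b,w}$, the maximum in the lemma has the law of $\frac{\sqrt L}2\,\Xi$, where
$$\Xi=\max_{w\in\mathcal R}\Big|\sum_b\eta_bZ_{b,w}\Big|.$$

**Many columns are long.** Lemma 3 gives $\sum_{b,w}\mathbb EZ_{b,w}^2\ge\epsilon Bn$. Each of $X$ and $X'$ is uniform, so $\mathbb EZ_{b,w}^4\le48$. Put $\rho=\sqrt{\epsilon B/2}$, and let $A$ be a large constant. Call $w$ *good* if
$$\|Z_w\|\ge\rho\qquad\text{and}\qquad\sum_bZ_{b,w}^4\le AB.$$
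By the Paley–Zygmund and Markov inequalities, a uniform noun is good with probability at least $c_0=\epsilon^2/192-48/A>0$. So, with probability at least $c_0/2$, at least $c_0R/2$ nouns of $\mathcal R$ are good.

**The columns do not cluster.** Let $q$ be a large constant integer. Apply the matrix bound with $u=\sqrt B$ to $Y/\sqrt L$ and to $Y'/\sqrt L$. Except with probability $4R^qe^{-B}$, every $q$ columns of $Z$ indexed by $\mathcal R$ form a matrix of norm at most $C_0\sqrt B$. Here $C_0$ does not depend on $q$, as long as $B\ge q$. The hypothesis on $B$ makes the exceptional probability at most $c_0/4$.

With probability at least $c_0/4$, then, $(Z,\mathcal R)$ has both of these properties. Fix such a pair.

Any column within distance $\rho/2$ of a good column $Z_w$ has inner product at least $\rho/2$ with $Z_w/\|Z_w\|$. If $q$ columns of $\mathcal R$ did so, we would have $q\rho^2/4\le C_0^2B$. This is false for $q>8C_0^2/\epsilon$. Greedy selection therefore gives at least $\max\{1,c_0R/(2q)\}$ good columns of $\mathcal R$ with pairwise distances at least $\rho/2$.

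**The term $\ln(2R)$.** Clip the selected columns to $[-a,a]$. This moves each by at most $\sqrt{AB}/a$, which is at most $\rho/10$ for a large constant $a$. Add the zero vector to the clipped columns. We obtain $J$ vectors with pairwise distances at least $0.3\rho$, where $\ln J\ge c\ln(2R)$.

Since $B\ge\ln(2R)$, Sudakov minoration and contraction give $\mathbb E_\eta\Xi\ge c\sqrt{B\ln(2R)}$. The Kahane and Paley–Zygmund inequalities then give

$$\mathbb P_\eta\{\Xi\ge c\sqrt{B\ln(2R)}\}\ge c.\tag{10}$$

**The term $r$.** Take one good column. Its entries with $Z_{b,w}^2\ge\epsilon/4$ have squares summing to at least $\epsilon B/4$. By Cauchy–Schwarz there are at least $\epsilon^2B/(16A)$ of them. Since $B\ge Cr$, we can partition the blocks into $r$ classes, each with at least $cB/r$ such entries.

A signed sum is symmetric, and its fourth moment is at most three times its variance squared. By the Paley–Zygmund inequality, it is at least half its standard deviation with probability at least $3/32$. Applying this independently to the $r$ classes gives

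$$\mathbb P_\eta\{\Xi\ge c\sqrt{Br}\}\ge(3/32)^r\ge e^{-3r}.\tag{11}$$

The lemma follows from (10) if $\ln(2R)\ge r$, and from (11) otherwise. □

### 8.5 Proof of Theorem 2

Let $n$ be the least multiple of $L$ that is at least $\max\{L/\theta,\,300m/\ln(2L)\}$. For a small constant $\alpha\le1$, set
$$B=\Big\lfloor\frac{\alpha LH}{(\lambda\theta n)^2}\Big\rfloor,\qquad T=Bn,\qquad R=L\Big\lfloor\frac1{4\theta}\Big\rfloor,\qquad r=\Big\lceil\frac{\ln(1/h)}6\Big\rceil.$$
Then $\ln(2R)+r=\Theta(H)$. With $c$ as in the theorem, the hypotheses give $\lambda\theta n\le600c\sqrt L$. If $c$ is small enough in terms of $\alpha$, then $B$ satisfies the condition of Lemma 4. Also $T\le H/(\theta\lambda^2)\le N/2$.

Start with the stream of Section 5, using bursts of length $g=\lfloor N/(2T)\rfloor\ge N/(4T)$. Next draw $\mathcal R$ and split it into groups of $L$ nouns. For each group, append $Q=\lceil\theta N\rceil\le2\theta N$ negative Tweets that contain all its nouns. This adds at most $N/2$ Tweets. Fill the rest of the stream with Tweets that have no nouns.

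Every $w\in\mathcal R$ is now $\theta$-frequent, and its positive sentiment frequency is
$$f_{w,+}=\frac{g\nu_w}{g\nu_w+Q}.$$
We have $\nu_w\le BL\le\theta T$, so $g\nu_w\le Q$. On this range, the derivative of $f_{w,+}$ with respect to $\nu_w$ is at least $g/(4Q)\ge1/(32\theta T)$.

Suppose a sampler succeeds with probability at least $1-h$ on every stream, with $K\le\epsilon T/2$. Suppress all its publications after the $K$-th. This changes no successful run. The rule depends only on the earlier output, so the modified sampler is covered by Lemmas 3 and 4, and it satisfies (1).

Run it on the streams built from $X$ and $X'$, with the same $\mathcal R$. The two runs have the same view and the same appended Tweets. They therefore publish the same sequence, end in the same state and lead to the same estimates. With probability at least $1-2h$ both runs succeed. In that case the true frequencies differ by at most $2\lambda$, and so
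$$\max_{w\in\mathcal R}|\nu_w-\nu'_w|\le64\lambda\theta T\le64\sqrt{\alpha BLH}.$$

By Lemma 4, this maximum is at least $c'\sqrt{BLH}$ with probability at least $c'\sqrt h$, for an absolute constant $c'>0$. For small $\alpha$ and $h$ the two statements contradict each other. Hence
$$K>\frac{\epsilon T}2\ge\frac{\epsilon\alpha LH}{4n\theta^2\lambda^2}\ge cF(m).\qquad\square$$

## References

[Altschuler and Tikhomirov, 2026] D. J. Altschuler and K. Tikhomirov. Online Beck–Fiala down to logarithmic sparsity. arXiv:2607.14238, 2026.

[Alweiss *et al.*, 2021] R. Alweiss, Y. P. Liu, and M. Sawhney. Discrepancy minimization via a self-balancing walk. In *STOC*, 2021.

[Arbour *et al.*, 2022] D. Arbour, D. Dimmery, T. Mai, and A. Rao. Online balanced experimental design. In *ICML*, 2022.

[Bansal *et al.*, 2026] N. Bansal, M. Prabhu, S. Singla, and S. M. Sundaram. The cube-root phenomenon in online carpooling. arXiv:2609.21348, 2026.

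[Braverman *et al.*, 2020] M. Braverman, S. Garg, and D. P. Woodruff. The coin problem with applications to data streams. In *FOCS*, 2020.

[Brönnimann *et al.*, 2003] H. Brönnimann, B. Chen, M. Dash, P. Haas, and P. Scheuermann. Efficient data reduction with EASE. In *KDD*, 2003.

[Chakaravarthy *et al.*, 2009] V. T. Chakaravarthy, V. Pandit, and Y. Sabharwal. Analysis of sampling techniques for association rule mining. In *ICDT*, 2009.

[Charikar *et al.*, 2002] M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. In *ICALP*, 2002.

[Dwivedi and Mackey, 2024] R. Dwivedi and L. Mackey. Kernel thinning. *Journal of Machine Learning Research*, 25, 2024.

[Harshaw *et al.*, 2024] C. Harshaw, F. Sävje, D. A. Spielman, and P. Zhang. Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *Journal of the American Statistical Association*, 119, 2024.

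[Karnin *et al.*, 2016] Z. Karnin, K. Lang, and E. Liberty. Optimal quantile approximation in streams. In *FOCS*, 2016.

[Kulkarni *et al.*, 2024] J. Kulkarni, V. Reis, and T. Rothvoss. Optimal online discrepancy minimization. In *STOC*, 2024.

[Ledoux and Talagrand, 1991] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[Morstatter *et al.*, 2013] F. Morstatter, J. Pfeffer, H. Liu, and K. M. Carley. Is the sample good enough? Comparing data from Twitter's streaming API with Twitter's Firehose. In *ICWSM*, 2013.

[Palguna *et al.*, 2015] D. Palguna, V. Joshi, V. Chakaravarthy, R. Kothari, and L. V. Subramaniam. Analysis of sampling algorithms for Twitter. In *IJCAI*, 2015.

[Riondato and Upfal, 2012] M. Riondato and E. Upfal. Efficient discovery of association rules and frequent itemsets through sampling with tight performance guarantees. In *ECML PKDD*, 2012.

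[Smirnov and Vershynin, 2026] G. Smirnov and R. Vershynin. Random sets are close to low-discrepancy sets. arXiv:2607.12263, 2026.

[Talagrand, 2021] M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2nd edition, 2021.

[Vershynin, 2018] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
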